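\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Ez}{\mathcal E_{\bm z}}
\newcommand{\fz}{f_{\bm z,\lambda}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title{\bf Regularized Least-Squares in Reproducing Kernel Kre\u{\i}n Spaces:\\ Minimax Rates for Finite Negative Index, Inconsistency Otherwise}
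\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we determine for which kernels least squares regression in a reproducing kernel Kre\u{\i}n space (RKKS), penalized by the indefinite inner product and constrained to an empirical ball, is able to learn. Liu, Shi, Huang, Yang and Suykens stated a learning rate for this estimator whose power index is at most $\beta/(\beta+s)$, where $\beta$ and $s$ are the approximation and capacity exponents. When the negative part of the space is finite dimensional, we prove the minimax optimal index $2\beta/(2\beta+s)$, with no eigenvalue assumption and with unbounded outputs allowed. The restriction on the negative part is necessary. For every kernel that violates it, the estimator with $\lambda=m^{-\gamma}$, $\gamma<1/2$, is inconsistent even for targets that are eigenfunctions of the kernel. For smooth kernels and regular input distributions this happens for every $\gamma>0$. The earlier rate therefore does not hold in the generality intended. Finally, we show that a constraint on the negative component restores the optimal rate in every RKKS.
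\end{abstract}

\section{Introduction}

Kernel methods usually require a positive definite kernel, but many similarity measures in use are only symmetric \cite{ST15}. Some of them are close to being positive definite. The Gram matrices of a conditionally positive definite kernel, such as the \emph{log} kernel, have a bounded number of negative eigenvalues. Others, such as a difference of two Gaussian kernels, produce more and more negative eigenvalues as the sample grows.

Both kinds are covered by reproducing kernel Kre\u{\i}n spaces (RKKS). Ong et al.\ \cite{OMCS04} proposed to learn in these spaces by finding a stationary point of the regularized risk; see also \cite{DMOS23}. Oglic and G\"artner \cite{OG18} instead minimize over a sphere, with a non-negative regularizer. Liu, Shi, Huang, Yang and Suykens \cite{LSH21} keep the indefinite inner product as the regularizer and take the global minimizer over an empirical ball. Their main theorem gives this estimator a learning rate $m^{-\Theta}$, with $\Theta\le\beta/(\beta+s)$.

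In learning theory, faster rates are known for convex schemes. Optimal rates in reproducing kernel Hilbert spaces (RKHS) are proved in \cite{SHS09,FS20}. They were recently extended to methods whose output is comparable in norm to the simplest function with the same empirical risk \cite{SLS26}. For indefinite kernels, optimal rates are available when the coefficients are penalized \cite{GS19,MSG22}, and conditionally positive definite kernels with a semi-norm penalty are treated in \cite{TA26}. These results do not cover the estimator of \cite{LSH21}, for two reasons. First, its penalty rewards complexity in the negative directions. Second, its hypothesis space is spanned by the functions $k(x_i,\cdot)$, and in an RKKS there need not be a well-behaved projection onto this span. To our knowledge, \cite{LSH21} contains the only learning rate stated for it.

We show that both difficulties are governed by the dimension $q$ of the negative part of the space.
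\begin{itemize}
\item If $q<\infty$, the estimator attains the minimax rate $m^{-2\beta/(2\beta+s)}$ (Theorem~\ref{thm:upper}). The eigenvalue assumption and the boundedness of the outputs required in \cite{LSH21} are not needed.
\item If $q=\infty$, the estimator is inconsistent for $\lambda=m^{-\gamma}$ with $\gamma<1/2$, and for larger $\gamma$ under an embedding condition (Theorem~\ref{thm:lower}). So Theorem~\ref{thm:upper} improves the main theorem of \cite{LSH21} on the whole class of kernels for which that theorem can be true.
\item For every $q$, the same objective attains the minimax rate once the hypothesis space is enlarged and the constraint is put on the negative component (Theorem~\ref{thm:repair}). The enlargement cannot be avoided (Proposition~\ref{prop:example}).
\end{itemize}
The upper bounds rest on a coercivity inequality, which reduces them to standard RKHS estimates. The lower bound is the main technical contribution. It has to control a clipped estimator away from the sample, where no useful norm bound is available, and we do this by a reflection argument.

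Section~\ref{sec:pre} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:sol} describes the global minimizer, and Section~\ref{sec:proofs} gives the proofs, with two groups of estimates left to the appendices. Section~\ref{sec:ex} treats concrete kernels and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a compact metric space and $\rho_X$ is a Borel probability measure with support $X$. We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2_{\rho_X}$. See \cite{Bog74} for background on Kre\u{\i}n spaces.

\begin{definition}[RKKS and negative index]
Let $k=k_+-k_-$, where $k_\pm$ are continuous positive semi-definite kernels on $X$ whose RKHSs satisfy $\cH_+\cap\cH_-=\{0\}$. The RKKS of $k$ is $\cH=\cH_+\oplus\cH_-$, with the indefinite inner product and the associated Hilbert norm
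\[
\langle f,g\rangle_\cK=\langle f_+,g_+\rangle_{\cH_+}-\langle f_-,g_-\rangle_{\cH_-},\qquad
\|f\|_\cH^2=\|f_+\|_{\cH_+}^2+\|f_-\|_{\cH_-}^2 .
\]
Its \emph{negative index} is $q=\dim\cH_-$. If $q<\infty$, then $\cH$ is called a Pontryagin space.
\end{definition}

Put $k_x=k(x,\cdot)$, $\bar k=k_++k_-$ and $\kappa^2=\max_x\bar k(x,x)$. Then $f(x)=\langle f,k_x\rangle_\cK$, $\|k_x\|_\cH\le\kappa$ and $\|f\|_\infty\le\kappa\|f\|_\cH$. With the norm $\|\cdot\|_\cH$, the space $\cH$ is the RKHS of $\bar k$.

\begin{definition}[integral operator]
Let $Lg=\int_X g(x)k_x\,d\rho_X(x)$. This operator is bounded from $L^2_{\rho_X}$ to $\cH$, and compact and self-adjoint on $L^2_{\rho_X}$. We denote its nonzero eigenvalues by $\sigma_j$, corresponding $L^2_{\rho_X}$-orthonormal eigenfunctions by $\phi_j\in\cH$, and the set of finite linear combinations of the $\phi_j$ by $\cV$.
\end{definition}

\begin{lemma}\label{lem:dense}
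The space $\cV=L\cV$ is dense in $\cH$, and $L$ has exactly $q$ negative eigenvalues, counted with multiplicity.
\end{lemma}
\begin{proof}
For $h\in\cH$ we have $\langle Lg,h\rangle_\cK=\langle g,h\rangle_\rho$. A continuous function that vanishes almost everywhere is zero. Hence the range of $L$ is dense in $\cH$, and $L$ maps the orthogonal complement of $\cV$ in $L^2_{\rho_X}$ to $0\in\cH$. So $L\cV$ is dense. The supremum of the dimensions of negative definite subspaces is $q$ in $\cH$, and therefore also in the dense subspace $\cV$. Since $\langle\phi_i,\phi_j\rangle_\cK=\delta_{ij}/\sigma_j$, it equals the number of negative $\sigma_j$.
\end{proof}

\section{Problem Setting and Main Results}\label{sec:main}

\subsection{Problem setting}

Let $\bm z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\R$ with marginal $\rho_X$. The target function is $f_\rho(x)=\E[y\,|\,x]$ and the noise is $\xi=y-f_\rho(x)$. We write
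\[
\langle f,g\rangle_m=\frac1m\sum_{i=1}^m f(x_i)g(x_i),\qquad \|f\|_m^2=\langle f,f\rangle_m,\qquad \Ez(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
\]
The estimator of \cite{LSH21} is
\begin{equation}\label{eq:est}
\fz\in\argmin\Big\{\Ez(f)+\lambda\langle f,f\rangle_\cK:\ f\in\spn\{k_{x_1},\dots,k_{x_m}\},\ \|f\|_m\le r\Big\}.
\end{equation}
As in that paper, we take $\lambda=m^{-\gamma}$ and measure the error of the clipped function $\pi(\fz)$. Here $\pi(f)=\max\{-M^*,\min\{f,M^*\}\}$, where $M^*\ge1$ is a bound for $|f_\rho|$. The Gram matrix is $K=[k(x_i,x_j)]$. A bold letter denotes a vector of sample values, such as $\bm f=(f(x_i))_{i=1}^m$, and $|\cdot|$ is the Euclidean norm.

\subsection{Main results}

\begin{assumption}[target and noise]\label{as:noise}
We have $|f_\rho|\le M^*$, and there is $\varsigma>0$ such that $\E[e^{a\xi}\,|\,x]\le e^{\varsigma^2a^2/2}$ for all $a\in\R$.
\end{assumption}
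\noindent{\bf Remark:} This covers Gaussian noise as well as the bounded outputs assumed in \cite{LSH21}.

\begin{assumption}[regularity]\label{as:reg}
There are $0<\beta\le1$ and $C_0>0$ such that
\[
D(\lambda):=\min_{f\in\cH}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_\cH^2\big\}\le C_0\lambda^\beta,\qquad 0<\lambda\le1 .
\]
We denote the minimizer by $f_\lambda$. If $f_\rho\in\cH$, one can take $\beta=1$.
\end{assumption}

\begin{assumption}[capacity]\label{as:cap}
There are $s,C_s>0$ such that, for every $\epsilon>0$, the ball $\{\|f\|_\cH\le1\}$ is covered by at most $\exp(C_s\epsilon^{-s})$ balls of radius $\epsilon$ in $C(X)$.
\end{assumption}
\noindent{\bf Remark:} In \cite{LSH21} the last two assumptions are written with $\langle f,Tf\rangle_\cK$ in place of $\|f\|_\cH^2$, where $T$ is the empirical covariance operator. That quantity equals $\|f\|_m^2$. Its unit ball contains every function that vanishes on the sample, so it has finite covering numbers only if $\dim\cH<\infty$. The examples given there, namely smooth kernels, show that the Hilbert norm is intended. Theorem~\ref{thm:upper} covers the literal reading too: then $q<\infty$, and since $f_\rho\in\cH$ is assumed there, our assumptions hold with $\beta=1$ and every $s$.

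\medskip
Our first result is the improved learning rate. Put
\[
\Theta^*=\min\Big\{\gamma\beta,\ 1-\frac{\gamma s}2\Big\},\qquad
\ell_\delta=\begin{cases}\log(2/\delta),&0<\gamma\le1,\\ 2/\delta,&\gamma>1.\end{cases}
\]

\begin{theorem}[finite negative index]\label{thm:upper}
Suppose that $q<\infty$ and that Assumptions~\ref{as:noise}--\ref{as:cap} hold. Let $r_0>\|f_\rho\|_\rho$ and $\lambda=m^{-\gamma}$ with $\gamma>0$. For every $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$, every minimizer in \eqref{eq:est} with any radius $r\ge r_0$ satisfies
\begin{equation}\label{eq:rate}
\|\pi(\fz)-f_\rho\|_\rho^2\le\widetilde C\,\ell_\delta\,m^{-\Theta^*},
\end{equation}
where $\widetilde C$ does not depend on $m$, $\delta$ or $r$. The choice $\gamma=2/(2\beta+s)$ gives $\Theta^*=2\beta/(2\beta+s)$.
\end{theorem}

\noindent{\bf Remark:} \textit{i)} The main theorem of \cite{LSH21} concerns $0<\gamma\le1$. Its index $\Theta$ is a minimum of five terms, two of which are
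\[
\gamma\beta\qquad\text{and}\qquad\frac{1-s(\gamma+s\gamma-1)(2+s)-s\epsilon}{1+s},\quad\epsilon>0.
\]
If $\gamma\le1/(1+s)$, the first term is at most $1-\gamma s$. Otherwise the second one is. Thus $\Theta\le\min\{\gamma\beta,1-\gamma s\}\le\Theta^*$ for every $\gamma$, and $\Theta\le\beta/(\beta+s)$. Already within $\gamma\le1$ we reach $\min\{\beta,2\beta/(2\beta+s)\}$, which is strictly larger for all $\beta$ and $s$. For $f_\rho\in\cH$ the index improves from $1/(1+s)$ to $2/(2+s)$.

\noindent\textit{ii)} For $0<s<2$ the index $2\beta/(2\beta+s)$ is optimal. On the circle with the uniform measure, take $k(x,x')=\sum_{j\ge0}\pm(1+j)^{-2/s}\cos(j(x-x'))$ with any signs. Then $\cH$ is the Sobolev space $H^{1/s}$, which satisfies Assumption~\ref{as:cap} \cite{BS67}. Assumption~\ref{as:reg} holds uniformly on a ball of $H^a$ with $a=\beta/s$. The classical minimax lower bound under Gaussian noise, whose proof uses uniformly bounded functions, is $m^{-2a/(2a+1)}=m^{-2\beta/(2\beta+s)}$; see \cite[Section 2.6]{Tsy09}.

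\medskip
We turn to $q=\infty$. The range of $\gamma$ in the next theorem grows if, for some $0<\theta\le1$,
\begin{equation}\label{eq:emb}
A_\theta:=\sup_{x\in X}\sum_j|\sigma_j|^\theta\phi_j(x)^2<\infty .
\end{equation}
This is the embedding condition of \cite{FS20}, applied to $|L|$. The case $\theta=1$ is assumed in \cite{GS19,MSG22}. We call the noise \emph{regular} if it is independent of $x$, has finite variance, and has an even density $p$ with $\sqrt p\in C^1(\R)$ and $(\sqrt p)'\in L^2(\R)$. Gaussian noise is regular, and so is the bounded noise with $p(a)\propto(1-a^2)_+^4$.

\begin{theorem}[infinite negative index]\label{thm:lower}
Suppose that $q=\infty$ and $\lambda=m^{-\gamma}$, and that one of the following holds:
\begin{center}
(a) $0<\gamma<1/2$;\qquad\qquad (b) condition \eqref{eq:emb} holds and $0<\gamma<1/\theta$.
\end{center}
Then there is an infinite set $\mathbb M\subset\mathbb N$, depending only on $k$, $\rho_X$ and $\gamma$, with the following property. For every nonzero target $f_\rho\in\cV$, every regular noise, every sequence of radii $r=r_m$ bounded away from zero, and every $\epsilon>0$,
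\begin{equation}\label{eq:lower}
\liminf_{m\in\mathbb M,\ m\to\infty}\PP\Big\{\|\pi(\fz)-f_\rho\|_\rho^2\ge\|f_\rho\|_\rho^2-\epsilon\Big\}>0 .
\end{equation}
If the minimizer is not unique, $\fz$ denotes the closed-form solution \eqref{eq:closed}, as in \cite{LSH21}.
\end{theorem}

In words, with probability bounded away from zero the estimator does no better than the zero function. The two theorems combine into a characterization.

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{as:cap} hold and fix $0<\gamma<\min\{1/2,2/s\}$. The following are equivalent.
\begin{itemize}
\item[i)] The negative index $q$ is finite.
\item[ii)] For every $\rho$ with marginal $\rho_X$, bounded outputs and $f_\rho\in\cH$, there is a radius $r>0$ such that $\|\pi(\fz)-f_\rho\|_\rho\to0$ in probability.
\end{itemize}
\end{corollary}

\noindent{\bf Remark:} The eigenvalue assumption of \cite{LSH21} does not exclude $q=\infty$. It asks that the two extreme eigenvalues of $K$ grow like a power of $m$. They grow linearly for every indefinite kernel, because $\bm\phi_j^\top K\bm\phi_j/(m|\bm\phi_j|^2)\to\sigma_j$ almost surely. Hence, in its intended reading, the main theorem of \cite{LSH21} fails for each indefinite kernel with $q=\infty$ that satisfies Assumption~\ref{as:cap}. Its proof treats the condition number of the negative part of $K$ as a constant. Lemma~\ref{lem:small} below shows that this number is unbounded.

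\medskip
The failure cannot be cured in general by tuning $\lambda$ and $r$, or by changing the regularizer.

\begin{proposition}\label{prop:example}
There are $X$, $\rho_X$ and a kernel with $q=\infty$, satisfying Assumption~\ref{as:cap} for every $s>0$, with the following properties.
\begin{itemize}
\item[i)] For some $f_\rho\in\cH$, some $c>0$ and all $m\ge2$, with probability at least $1-2/m$, every $f\in\spn\{k_{x_1},\dots,k_{x_m}\}$ has $\|\pi(f)-f_\rho\|_\rho^2\ge c(\log m)^{-5}$.
\item[ii)] If $\gamma>1/2$ and $|y|\le M<r$, then $\|\pi(\fz)-f_\rho\|_\rho\to0$ in probability for every target.
\end{itemize}
\end{proposition}

Part \textit{ii)} shows that the threshold $1/2$ in Theorem~\ref{thm:lower}(a) cannot be raised. Part \textit{i)} shows that a rate valid for all kernels needs a larger hypothesis space. Let $\mathcal S_{\bm z}$ be the span of the $2m$ functions $k_\pm(x_i,\cdot)$, and define
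\begin{equation}\label{eq:repair}
\fz^\sharp\in\argmin\Big\{\Ez(f)+\lambda\langle f,f\rangle_\cK:\ f\in\mathcal S_{\bm z},\ \|f_-\|_\cH^2\le C_1\lambda^{\beta-1}\Big\}.
\end{equation}
This problem has the same objective as \eqref{eq:est} and again a single quadratic constraint. A minimizer exists because the objective is coercive on the feasible set.

\begin{theorem}[arbitrary negative index]\label{thm:repair}
Let Assumptions~\ref{as:noise}--\ref{as:cap} hold, let $C_1\ge C_0$, and let $\lambda=m^{-\gamma}$ with $\gamma>0$. Whether $q$ is finite or not, $\fz^\sharp$ satisfies \eqref{eq:rate} with confidence $1-\delta$, for a constant $\widetilde C$ independent of $m$ and $\delta$.
\end{theorem}

Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Power index for least squares with the regularizer $\langle f,f\rangle_\cK$.}\label{tab}
\begin{tabular}{lll}
\toprule
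 & $q<\infty$ & $q=\infty$\\
\midrule
problem \eqref{eq:est}, as stated in \cite{LSH21} & at most $\beta/(\beta+s)$ & at most $\beta/(\beta+s)$\\
problem \eqref{eq:est}, Theorems \ref{thm:upper} and \ref{thm:lower} & $2\beta/(2\beta+s)$ & inconsistent in cases (a), (b)\\
problem \eqref{eq:repair}, Theorem \ref{thm:repair} & $2\beta/(2\beta+s)$ & $2\beta/(2\beta+s)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Solution to the Constrained Problem}\label{sec:sol}

Put $\Lambda=m\lambda$. For $f=\sum_i\alpha_ik_{x_i}$, problem \eqref{eq:est} becomes
\begin{equation}\label{eq:dual}
\min\big\{|K\bm\alpha-\bm y|^2+\Lambda\,\bm\alpha^\top K\bm\alpha:\ |K\bm\alpha|^2\le mr^2\big\}.
\end{equation}
The objective depends only on $K\bm\alpha$, which ranges over a compact set, so a minimizer exists. If $K$ has a negative eigenvalue, let $-\tau$ be the one \emph{closest to zero}, and put $\omega_*=\Lambda/\tau$. The following description is the classical one for quadratic problems on a sphere \cite{GGM89,OG18}.

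\begin{proposition}\label{prop:sol}
Suppose that $\omega_*\ge1$ and that $\bm y$ is not orthogonal to the eigenspace of $-\tau$. Then the equation
\begin{equation}\label{eq:secular}
|K(\omega K+\Lambda I)^{-1}\bm y|^2=mr^2
\end{equation}
has exactly one root $\omega>\omega_*$. This root is a $C^1$ function of $\bm y$ and satisfies $\omega\le\omega_*+|\bm y|/(r\sqrt m)$. With $\bm k_x=(k(x,x_i))_{i=1}^m$, a global minimizer of \eqref{eq:est} is
\begin{equation}\label{eq:closed}
\fz(x)=\bm k_x^\top(\omega K+\Lambda I)^{-1}\bm y .
\end{equation}
\end{proposition}
\begin{proof}
Let $(\mu_i,\bm v_i)$ be orthonormal eigenpairs of $K$. The left side of \eqref{eq:secular} is $\sum_{\mu_i\ne0}(\bm v_i^\top\bm y)^2/(\omega+\Lambda/\mu_i)^2$, and $\omega+\Lambda/\mu_i\ge\omega-\omega_*$, with equality if $\mu_i=-\tau$. On $(\omega_*,\infty)$ it thus has a negative derivative, decreases from $\infty$ to $0$, and is at most $|\bm y|^2/(\omega-\omega_*)^2$. This proves the claims about the root.

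Now add $(\omega-1)(|K\bm\alpha|^2-mr^2)$ to the objective in \eqref{eq:dual}. The sum is convex because $\omega K^2+\Lambda K\succeq0$, and it is stationary at $\bm\alpha=(\omega K+\Lambda I)^{-1}\bm y$. The added term vanishes at this point and is non-positive on the feasible set. Hence this point is a global minimizer.
\end{proof}

Formula \eqref{eq:closed} explains Theorem~\ref{thm:lower}. A single negative eigenvalue with $\tau\ll\Lambda$ forces $\omega$ to be large, and the signal along the leading eigenvectors is then divided by $\omega$.

\section{Framework of Proofs}\label{sec:proofs}

Sections~\ref{sec:dec}--\ref{sec:rates} prove Theorems~\ref{thm:upper} and~\ref{thm:repair}, and Section~\ref{sec:low} proves Theorem~\ref{thm:lower}. The letter $C$ denotes constants that do not depend on $m$, $\lambda$, $r$ or the confidence level.

\subsection{Error Decomposition}\label{sec:dec}

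As in \cite{LSH21}, we account for the indefinite regularizer by a hypothesis error, here denoted by $\Gamma$. Define
\[
U(f)=\|f-f_\rho\|_m^2+\lambda\|f\|_\cH^2,\qquad
S=\sup_{0\ne h\in\cH}\frac{m^{-1}\sum_i\xi_ih(x_i)}{(\|h\|_m^2+\lambda\|h\|_\cH^2)^{1/2}} .
\]

\begin{proposition}\label{prop:dec}
Suppose that $f,g\in\cH$ and $\Gamma\ge0$ satisfy
\begin{equation}\label{eq:approx}
\Ez(f)+\tfrac\lambda2\|f\|_\cH^2\le\Ez(g)+\lambda\|g\|_\cH^2+\Gamma .
\end{equation}
Then $U(f)\le8U(g)+4\Gamma+20S^2$.
\end{proposition}
\begin{proof}
Insert $y_i=f_\rho(x_i)+\xi_i$ in \eqref{eq:approx} and apply the definition of $S$ to $h=f-g$. This gives
\[
\tfrac12U(f)\le U(g)+\Gamma+2S\big(\sqrt{U(f)}+\sqrt{U(g)}\big)\le2U(g)+\Gamma+\tfrac14U(f)+5S^2 .\qedhere
\]
\end{proof}

\subsection{Bound Hypothesis Error}

The next lemma is an empirical inequality of G{\aa}rding type. It takes the place of the matrix perturbation analysis in \cite{LSH21}.

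\begin{lemma}\label{lem:garding}
Let $q<\infty$. There are $C_*,c_*>0$, depending only on $k_\pm$ and $\rho_X$, such that with probability at least $1-2qe^{-c_*m}$,
\begin{equation}\label{eq:garding}
\tfrac12\|f\|_\cH^2\le\langle f,f\rangle_\cK+C_*\|f\|_m^2\qquad\text{for all }f\in\cH .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $q\ge1$. Let $b_1,\dots,b_q$ be an orthonormal basis of $\cH_-$ and let $a=(32q)^{-1/2}$. By Lemma~\ref{lem:dense} there are $g_l\in\cV$ with $\|b_l-Lg_l\|_\cH\le a$. The mean of $m$ independent centered vectors of norm at most $b$ in a Hilbert space has norm above $a$ with probability at most $2e^{-ma^2/(2b^2)}$ \cite{Pin94}. So, with the stated probability,
\[
\Big\|b_l-\frac1m\sum_{i=1}^mg_l(x_i)k_{x_i}\Big\|_\cH\le2a,\qquad l=1,\dots,q.
\]
On this event $|\langle f,b_l\rangle_\cK|\le2a\|f\|_\cH+\|g_l\|_\infty\|f\|_m$ for all $f\in\cH$. Squaring and summing over $l$ gives
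\[
\|f_-\|_\cH^2\le\tfrac14\|f\|_\cH^2+2\|f\|_m^2\sum_l\|g_l\|_\infty^2 .
\]
Since $\langle f,f\rangle_\cK=\|f\|_\cH^2-2\|f_-\|_\cH^2$, we obtain \eqref{eq:garding}.
\end{proof}

The same inequality provides a projection onto the span of the $k_{x_i}$.

\begin{proposition}\label{prop:hyp}
Suppose that \eqref{eq:garding} holds, and let $g\in\cH$ satisfy $\|g\|_m\le r$. Then every minimizer $f=\fz$ satisfies \eqref{eq:approx} with $\Gamma=C_*\lambda\|\fz\|_m^2$.
\end{proposition}
\begin{proof}
By \eqref{eq:garding}, the form $(f,h)_*=\langle f,h\rangle_\cK+C_*\langle f,h\rangle_m$ is a positive inner product whose norm is equivalent to $\|\cdot\|_\cH$. Let $N$ be the closed subspace of functions that vanish on the sample. Note that $(f,h)_*=\langle f,h\rangle_\cK$ whenever $h\in N$. Write $g=g^\circ+h$, where $h\in N$ and $g^\circ$ is $*$-orthogonal to $N$.

The functional $\langle g^\circ,\cdot\rangle_\cK$ vanishes on $N$, so it is a linear combination of the evaluations at $x_1,\dots,x_m$. Hence $g^\circ\in\spn\{k_{x_i}\}$. It has the same sample values as $g$, so it is feasible. Moreover $\langle g^\circ,g^\circ\rangle_\cK=\langle g,g\rangle_\cK-(h,h)_*\le\|g\|_\cH^2$. Therefore
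\[
\Ez(\fz)+\lambda\langle\fz,\fz\rangle_\cK\le\Ez(g)+\lambda\|g\|_\cH^2 ,
\]
and it remains to apply \eqref{eq:garding} to $\fz$.
\end{proof}

\subsection{Estimate Sample Error}

The following estimates involve only the Hilbert structure, and the techniques are standard; compare \cite{CZ07,SHS09}. We prove them in Appendix~\ref{app:sample}.

\begin{proposition}\label{prop:sample}
Let Assumptions~\ref{as:noise} and~\ref{as:cap} hold, and let $0<\lambda\le1$ and $u\ge1$. With probability at least $1-2e^{-u}$,
\[
S^2\le C\,\frac{\lambda^{-s/2}+u}m\qquad\text{and}\qquad
\|\pi(f)-f_\rho\|_\rho^2\le C\Big(U(f)+\lambda+\frac{\lambda^{-s/2}+u}m\Big)\quad\text{for all }f\in\cH .
\]
\end{proposition}

\subsection{Derive Learning Rates}\label{sec:rates}

Let $u=\log(5/\delta)$, so that $1\le u\le3\ell_\delta$. The variable $(f_\lambda(x)-f_\rho(x))^2$ has mean at most $C_0\lambda^\beta$. It is bounded by $C\lambda^{\beta-1}$, because $\|f_\lambda\|_\cH^2\le C_0\lambda^{\beta-1}$. By Bernstein's inequality, its sample mean is at most $2C_0\lambda^\beta+C\lambda^{\beta-1}u/m$ with probability at least $1-e^{-u}$. We use this bound when $\gamma\le1$, so that $m\lambda\ge1$, and Markov's inequality when $\gamma>1$. In both cases, with probability at least $1-\delta/5$,
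\begin{equation}\label{eq:comp}
U(f_\lambda)\le C\ell_\delta\lambda^\beta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The left side of \eqref{eq:rate} never exceeds $4(M^*)^2$. We may therefore assume that $\ell_\delta m^{-\Theta^*}\le c$, for a constant $c>0$ as small as we wish. Then $\lambda$, $\ell_\delta\lambda^\beta$ and $u/m$ are all at most $3c$. In particular $2qe^{-c_*m}\le e^{-u}$ if $c$ is small.

By Hoeffding's inequality, $\|f_\rho\|_m^2\le\|f_\rho\|_\rho^2+(M^*)^2\sqrt{u/(2m)}$ with probability at least $1-e^{-u}$. So with probability at least $1-\delta$ this bound holds together with \eqref{eq:garding}, \eqref{eq:comp} and the bounds of Proposition~\ref{prop:sample}. This event does not depend on $r$. On it, for small $c$,
\[
\|f_\lambda\|_m\le\|f_\rho\|_m+\sqrt{U(f_\lambda)}\le r_0 .
\]
Proposition~\ref{prop:hyp} thus applies to $g=f_\lambda$, and $\Gamma\le2C_*\lambda\big(U(\fz)+(M^*)^2\big)$. We insert this in Proposition~\ref{prop:dec}. For small $c$ we have $8C_*\lambda\le1/2$, and so
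\[
U(\fz)\le16U(f_\lambda)+16C_*(M^*)^2\lambda+40S^2 .
\]
Proposition~\ref{prop:sample} and \eqref{eq:comp} now give $\|\pi(\fz)-f_\rho\|_\rho^2\le C\ell_\delta(\lambda^\beta+\lambda^{-s/2}/m)$, which is \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $g^\circ$ be the Hilbert space projection of $f_\lambda$ onto $\mathcal S_{\bm z}$. It has the same sample values as $f_\lambda$, because $\bar k(x_i,\cdot)\in\mathcal S_{\bm z}$. It is feasible, because $\|g^\circ\|_\cH^2\le\|f_\lambda\|_\cH^2\le C_0\lambda^{\beta-1}$. Every feasible $f$ satisfies $\|f\|_\cH^2\le\langle f,f\rangle_\cK+2C_1\lambda^{\beta-1}$. Hence \eqref{eq:approx} holds for $f=\fz^\sharp$ and $g=f_\lambda$ with $\Gamma=2C_1\lambda^\beta$. The result follows from Propositions~\ref{prop:dec} and~\ref{prop:sample} and from \eqref{eq:comp}.
\end{proof}

\subsection{Derive the Lower Bound}\label{sec:low}

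We now work under the hypotheses of Theorem~\ref{thm:lower} and write $f=f_\rho$. Fix $\gamma'>\gamma$, with $\gamma'<1/2$ in case (a) and $\gamma'<1/\theta$ in case (b). By Lemma~\ref{lem:dense}, $L$ has negative eigenvalues $-t$ arbitrarily close to zero. Let $\mathbb M$ be the set of the corresponding integers $\lceil t^{-1/\gamma'}\rceil$. For $m\in\mathbb M$, the operator $L$ then has an eigenvalue $-t_m$ with
\begin{equation}\label{eq:tm}
m^{-\gamma'}\le t_m=o(\lambda).
\end{equation}
This is the only property of $\mathbb M$ that we use. In particular, if the ratios of consecutive negative eigenvalues are bounded, the theorem holds with $\mathbb M=\mathbb N$. All limits below are taken along $\mathbb M$, and $O_P$, $o_P$ denote orders in probability.

The proof has three parts. We split the estimator into a resonant part and a remainder, and show that the remainder vanishes. We then show that the resonant part cannot tell a target from its mirror image. Finally we return to the actual distribution of the data.

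\subsubsection{Decomposition of the estimator}

For $g\in\cV$ let $\zeta_g=m^{-1/2}\sum_i(Lg-g(x_i)k_{x_i})\in\cH$. Its summands are independent and centered, so $\E\|\zeta_g\|_\cH^2\le\kappa^2\|g\|_\rho^2$. Evaluating at the sample gives
\begin{equation}\label{eq:eg}
\big((Lg)(x_i)\big)_{i=1}^m=\tfrac1mK\bm g+\bm e_g,\qquad \bm e_g=m^{-1/2}\bm\zeta_g,\qquad|\bm e_g|\le\kappa\|\zeta_g\|_\cH=O_P(1).
\end{equation}
Let $P$ be the spectral projection of $K$ for the interval $[-2\tau,-\tau]$, and let $Q=I-P$. The next three lemmas are proved in Appendix~\ref{app:spec}.

\begin{lemma}[a small negative eigenvalue]\label{lem:small}
With probability tending to one, $K/m$ has an eigenvalue in $[-2t_m,-t_m/2]$. Hence $\omega_*\to\infty$ and $\tau/m\to0$ in probability.
\end{lemma}

\begin{lemma}[no signal in the resonant directions]\label{lem:invisible}
For every $f\in\cV$ we have $|P\bm f|=o_P(1)$.
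\end{lemma}

\begin{lemma}[small prediction weights]\label{lem:loo}
Let $x\sim\rho_X$ be independent of the sample, and let $\bm w_x=(K+\ii\Lambda I)^{-1}\bm k_x$, where $\ii=\sqrt{-1}$. Then $|\bm w_x|=o_P(1)$.
\end{lemma}

We work on the event $\omega_*\ge1$, whose probability tends to one. For $\omega\in\cJ:=[\omega_*,2\omega_*]$, let $R_\omega$ be the inverse of $\omega K+\Lambda I$ on the range of $Q$, extended by zero on the range of $P$. Put $V_\omega=\omega KR_\omega=Q-\Lambda R_\omega$. An eigenvalue $\mu$ of $K$ on the range of $Q$ satisfies $\mu\ge0$ or $\omega\mu<-2\Lambda$. In both cases $|\omega\mu+\Lambda|\ge\max\{\omega|\mu|/2,\Lambda\}$. Consequently
\begin{equation}\label{eq:res}
\|V_\omega\|\le2,\qquad\|\Lambda R_\omega\|\le1,\qquad\omega\,\partial_\omega R_\omega=-V_\omega R_\omega,\qquad\omega\,\partial_\omega V_\omega=\Lambda R_\omega V_\omega .
\end{equation}

The root of \eqref{eq:secular} depends on the noise, so we need bounds that are uniform on $\cJ$. Let $\omega\mapsto\bm a_\omega\in\R^m$ be a $C^1$ curve, independent of $\bm\xi$, with $|\bm a_\omega|\le b$ and $|\omega\,\partial_\omega\bm a_\omega|\le b$. If $v^2$ is the noise variance, then $\E|\bm a^\top\bm\xi|\le v|\bm a|$ for each fixed $\bm a$. Bounding the supremum by the value at $\omega_*$ plus the total variation, we get
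\begin{equation}\label{eq:max}
\E_{\bm\xi}\Big[\sup_{\omega\in\cJ}|\bm a_\omega^\top\bm\xi|+\int_\cJ|\partial_\omega\bm a_\omega^\top\bm\xi|\,d\omega\Big]\le(1+2\log2)\,vb .
\end{equation}

\begin{proposition}\label{prop:remainder}
For $x\sim\rho_X$ independent of the sample,
\[
\Xi(x):=\sup_{\omega\in\cJ}\big(|\bm k_x^\top R_\omega\bm f|+|\bm k_x^\top R_\omega\bm\xi|\big)=o_P(1).
\]
\end{proposition}
\begin{proof}
We have $R_\omega\bm k_x=R_\omega(K+\ii\Lambda I)\bm w_x$. By \eqref{eq:res}, $|R_\omega\bm k_x|\le3|\bm w_x|$ and $|\omega\,\partial_\omega R_\omega\bm k_x|\le6|\bm w_x|$. The noise term is therefore $o_P(1)$, by \eqref{eq:max} and Lemma~\ref{lem:loo}. For the other term write $f=Lg$ with $g\in\cV$. By \eqref{eq:eg},
\[
|\bm k_x^\top R_\omega\bm f|\le\frac{|\bm k_x|\,\|R_\omega K\|\,|\bm g|}m+|R_\omega\bm k_x|\,|\bm e_g|\le\frac{2\kappa^2\|g\|_\infty}{\omega_*}+3|\bm w_x|\,|\bm e_g|=o_P(1).\qedhere
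\]
\end{proof}

\subsubsection{A reflection that preserves the multiplier}

Keep the inputs and the noise fixed, and consider the outputs
\[
\bm y_c=c\,Q\bm f+\bm\xi,\qquad c\in\R .
\]
They all have the same resonant component $P\bm y_c=P\bm\xi$. The noise has a density, so almost surely Proposition~\ref{prop:sol} applies to every $\bm y_c$. Let $\omega(c)$ be the root of \eqref{eq:secular} for $\bm y_c$. It is a $C^1$ function of $c$. We have $\sup_{|c|\le2}|\bm y_c|=O_P(\sqrt m)$, the radius is bounded below, and $\omega_*\to\infty$. Hence, with probability tending to one, $\omega(c)\in\cJ$ for all $|c|\le2$.

Write $\fz[\bm y]$ for the function \eqref{eq:closed} with outputs $\bm y$. Then
\begin{equation}\label{eq:split}
\fz[\bm y_c](x)=F_{\omega(c)}(x)+\bm k_x^\top R_{\omega(c)}(c\bm f+\bm\xi),\qquad F_\omega(x):=\bm k_x^\top(\omega K+\Lambda I)^{-1}P\bm\xi .
\end{equation}
We have no bound on the resonant part $F_{\omega(c)}$. We use only that it depends on $c$ through $\omega(c)$. Put $\psi(c)=\langle\pi(F_{\omega(c)}),f\rangle_\rho$.

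\begin{proposition}\label{prop:mirror}
There are deterministic numbers $c_m$ with $|c_m|=1+O(m^{-1/2})$ such that $\PP\{c_m\psi(c_m)\le0\}\ge1/8$ for all large $m\in\mathbb M$.
\end{proposition}
\begin{proof}
{\bf Step 1: The constraint is a parabola in $c$ whose vertex is close to zero.}
For $\omega\in\cJ$ with $\omega>\omega_*$, the left side of \eqref{eq:secular} at $\bm y_c$ equals
\[
\Psi(\omega,c)=\omega^{-2}|cV_\omega\bm f+V_\omega\bm\xi|^2+|K(\omega K+\Lambda I)^{-1}P\bm\xi|^2 .
\]
Since $I-V_\omega=P+\Lambda R_\omega$, the bounds \eqref{eq:res} give $\|I-V_\omega\|\le1$ and $\|(I-V_\omega)K\|\le2\tau$. With $f=Lg$ and \eqref{eq:eg}, it follows that
\[
\sup_{\omega\in\cJ}|\bm f-V_\omega\bm f|\le\frac{2\tau}m|\bm g|+|\bm e_g|=o_P(\sqrt m).
\]
So $\inf_{\omega\in\cJ}|V_\omega\bm f|\ge\frac12\|f\|_\rho\sqrt m$ on an event that depends only on the inputs and has probability tending to one. On this event $\Psi(\omega,\cdot)$ is a non-degenerate parabola with vertex
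\[
c_0(\omega)=-\bm a_\omega^\top\bm\xi,\qquad\bm a_\omega=\frac{V_\omega^2\bm f}{|V_\omega\bm f|^2}.
\]
By \eqref{eq:res} and $|\bm f|\le\|f\|_\infty\sqrt m$, both $|\bm a_\omega|$ and $|\omega\,\partial_\omega\bm a_\omega|$ are at most $C/\sqrt m$. Thus \eqref{eq:max} yields
\[
\Delta:=\sup_\cJ|c_0|+\int_\cJ|c_0'(\omega)|\,d\omega=O_P(m^{-1/2}).
\]
Let $h=H/\sqrt m$ and $W=[1-h,1+h]$. Choose the constant $H$ so large that, for all large $m$, the events above and the bound $8\Delta\le h$ hold together with probability at least $1/2$. Call this event $\Omega_m$.

{\bf Step 2: Reflection in the vertex almost preserves length.}
On $\Omega_m$ define
\[
\iota(c)=2c_0(\omega(c))-c,\qquad c\in W .
\]
Then $\Psi(\omega(c),\iota(c))=\Psi(\omega(c),c)=mr^2$. The root is unique, so $\omega(\iota(c))=\omega(c)$ and $\psi(\iota(c))=\psi(c)$. The $C^1$ map $\iota$ is injective, because $c=2c_0(\omega(\iota(c)))-\iota(c)$.

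A parabola takes each value at most twice, so the map $c\mapsto\omega(c)$ is at most two-to-one on $W$. The change of variables formula gives
\[
\int_W|\iota'(c)+1|\,dc=2\int_W|c_0'(\omega(c))|\,|\omega'(c)|\,dc\le4\Delta .
\]
Hence $\Leb(\iota(G))=\int_G|\iota'|\ge\Leb(G)-4\Delta$ for every Borel set $G\subset W$. Also $|\iota(c)+c|\le2\Delta$, so the part of $\iota(G)$ outside $-W$ has measure at most $4\Delta$.

{\bf Step 3: Averaging over $c$.}
Take $G=\{c\in W:\psi(c)>0\}$. The inequality $c\,\psi(c)\le0$ holds on $W\setminus G$ and on $\iota(G)\cap(-W)$. On $\Omega_m$ these two disjoint sets have total measure at least
\[
(2h-\Leb(G))+(\Leb(G)-8\Delta)\ge h .
\]
This is a quarter of the measure of $W\cup(-W)$. By Fubini's theorem, some $c_m\in W\cup(-W)$ satisfies $\PP\{\Omega_m,\ c_m\psi(c_m)\le0\}\ge1/8$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
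Clipping is bounded and $1$-Lipschitz. So \eqref{eq:split} gives, on $\Omega_m$,
\[
|\pi(\fz[\bm y_{c_m}])(x)-\pi(F_{\omega(c_m)})(x)|\le2\min\{M^*,\Xi(x)\}.
\]
By Proposition~\ref{prop:remainder} and bounded convergence, the $L^2_{\rho_X}$ norm of the right side is $o_P(1)$. Proposition~\ref{prop:mirror} therefore implies
\begin{equation}\label{eq:bad}
\PP\Big\{\sgn(c_m)\,\langle\pi(\fz[\bm y_{c_m}]),f\rangle_\rho\le\epsilon/2\Big\}\ge\tfrac18-o(1).
\end{equation}

Next we replace $\bm y_{c_m}$ by $c_m\bm f+\bm\xi$. Given the inputs, these two vectors differ by the fixed shift $c_mP\bm f$. We have $\|\sqrt{p(\cdot-a)}-\sqrt p\|_{L^2}\le|a|\,\|(\sqrt p)'\|_{L^2}$, and squared Hellinger distances are subadditive over products. The total variation distance between the two conditional laws is thus at most $C|P\bm f|$, which is $o_P(1)$ by Lemma~\ref{lem:invisible}. So \eqref{eq:bad} also holds for the outputs $c_m\bm f+\bm\xi$. The estimator \eqref{eq:closed} is odd in $\bm y$ and the noise is symmetric, so we may now replace $c_m$ by $|c_m|$.

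Let $\rho_c$ be the distribution $p(y-cf(x))\,dy\,d\rho_X(x)$, so that $\rho_1=\rho$. Let $\mathcal A_m$ be the set of samples for which Proposition~\ref{prop:sol} applies and $\langle\pi(\fz),f\rangle_\rho\le\epsilon/2$. We have shown that $\rho_{|c_m|}^m(\mathcal A_m)\ge1/8-o(1)$.

The square root of the density of $\rho_c$ is continuously differentiable in $c$, and its Fisher information is finite and constant. By Le Cam's theory, $\rho_{1+h_m/\sqrt m}^m$ is then contiguous to $\rho_1^m$ for every convergent sequence $h_m$ \cite[Lemma 7.6, Theorem 7.2, Example 6.5]{vdV98}. That is, $\rho_1^m(\mathcal A_m)\to0$ implies $\rho_{1+h_m/\sqrt m}^m(\mathcal A_m)\to0$. The sequence $\sqrt m(|c_m|-1)$ is bounded, so by passing to subsequences we conclude that $\liminf\rho^m(\mathcal A_m)>0$. On $\mathcal A_m$,
\[
\|\pi(\fz)-f\|_\rho^2\ge\|f\|_\rho^2-2\langle\pi(\fz),f\rangle_\rho\ge\|f\|_\rho^2-\epsilon .\qedhere
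\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The log kernel and the Delta-Gauss kernel}

The two kernels whose learning rates are measured in \cite{LSH21} lie on opposite sides of Corollary~\ref{cor:iff}.

The Gram matrices of a continuous conditionally positive definite kernel have a bounded number of negative eigenvalues. So $L$ has finitely many, and we can take $k_-=\sum_{\sigma_j<0}|\sigma_j|\,\phi_j\otimes\phi_j$. Such kernels have $q<\infty$ and fall under Theorem~\ref{thm:upper}. For the log kernel $-\log(1+|x-x'|)$ we have $q=1$.

Now let $k$ be a symmetric $C^\infty$ kernel on $X=[0,1]^d$, and let $\rho_X$ have a density bounded away from zero. The identity $\sigma_j\phi_j=L\phi_j$ gives $\|\phi_j\|_{C^n}\le C_n/|\sigma_j|$. The Gagliardo--Nirenberg inequality then gives $\|\phi_j\|_\infty\le C_n|\sigma_j|^{-d/(2n+d)}$ for every $n$. Approximating $k$ by polynomials shows that the $|\sigma_j|$ decay faster than any power of $j$. Hence \eqref{eq:emb} holds for every $\theta>0$, and splitting the eigenfunction expansion by sign gives admissible kernels $k_\pm$. If $q=\infty$, Theorem~\ref{thm:lower} applies for every $\gamma>0$.

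This is the case for the Delta-Gauss kernel $e^{-|x-x'|^2/\tau_1}-e^{-|x-x'|^2/\tau_2}$ with $\tau_1>\tau_2$. Indeed, it equals $\int e^{\ii a\cdot(x-x')}w(a)\,da$, where $w$ has Gaussian tails and is negative for large $|a|$. For $h\in L^2(|w|)$ the Fourier transform of $h|w|$ is entire. So the functions $a\mapsto e^{\ii a\cdot x}$, $x\in X$, span a dense subspace of $L^2(|w|)$. Gram matrices can therefore have arbitrarily many negative eigenvalues, and $q=\infty$.

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
Let $X=\{0\}\cup\{\pm1/j:j\ge1\}$. Put $\bar k(x,x)=k(x,-x)=4^{-j}$ for $x=\pm1/j$, and let all other values of $\bar k$ and $k$ be zero. The kernels $k_\pm=(\bar k\pm k)/2$ are continuous and positive semi-definite. Their RKHSs consist of even and of odd functions respectively, $q=\infty$, and
\[
\|f\|_\cH^2=\sum_{j\ge1}4^j\big(f(1/j)^2+f(-1/j)^2\big),\qquad f(0)=0 .
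\]
On the unit ball we have $|f(\pm1/j)|\le2^{-j}$. Its metric entropy is thus $O(\log^2(1/\epsilon))$ as $\epsilon\to0$, and Assumption~\ref{as:cap} holds for every $s$.

Let $\rho_X(\{1/j\})=a2^{-j}$, $\rho_X(\{-1/j\})=a2^{-2^j}$ and $\rho_X(\{0\})=0$, where $a<1$ is the normalizing constant. Let $J\ge1$ be the least integer with $2^J\ge2\log_2m$, so that $2^J\le4\log_2m$. With probability at least $1-2/m$, the sample contains no point $-1/j$ with $j\ge J$. We work on this event.

\textit{i)} Let $f_\rho(1/j)=4^{-j}$ for $j\ge1$, and $f_\rho=0$ elsewhere. Then $f_\rho\in\cH$. Every $k_{x_i}$ vanishes at $1/J$. So every $f$ in their span has $\|\pi(f)-f_\rho\|_\rho^2\ge a2^{-5J}\ge a(4\log_2m)^{-5}$.

\textit{ii)} Let $n_j^\pm$ be the number of sample points equal to $\pm1/j$. The nonzero eigenvalues of $K$ are the nonzero numbers among $\pm4^{-j}(n_j^+n_j^-)^{1/2}$, $j<J$. With probability tending to one, $n_j^+\ge am/(8\log_2m)$ for all $j<J$. The nonzero eigenvalues then have modulus at least $c\sqrt m(\log m)^{-5/2}$. Since $\Lambda=m^{1-\gamma}$ and $\gamma>1/2$, the pseudo-inverse satisfies $\|\Lambda K^\dagger\|\to0$.

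In terms of $\bm u=K\bm\alpha$, the objective in \eqref{eq:dual} is $|\bm u-\bm y|^2+\Lambda\bm u^\top K^\dagger\bm u$. It is now strictly convex. Its minimizer over the range of $K$ is $\bm u=(I+\Lambda K^\dagger)^{-1}KK^\dagger\bm y$. This point is feasible for large $m$ because $M<r$, and $|\bm u-KK^\dagger\bm y|=o(\sqrt m)$.

Fix $x\ne0$. Once $-x$ has been sampled, the indicator vector of $\{i:x_i=x\}$ lies in the range of $K$. Taking the inner product with this vector shows that $\fz(x)$ differs by $o_P(1)$ from the mean of the outputs observed at $x$. Thus $\fz(x)\to f_\rho(x)$ in probability, and bounded convergence finishes the proof.
\end{proof}

\noindent{\bf Remark:} In this example $\sum_l|\sigma_l|\phi_l(-1/j)^2=4^{-j}2^{(2^j-j)/2}$ is unbounded. So condition \eqref{eq:emb}, even with $\theta=1$, does not follow from the decomposition $k=k_+-k_-$.

\section{Conclusion}\label{sec:con}

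The negative index decides whether least squares with the indefinite regularizer and an empirical ball constraint has a learning guarantee for all polynomial choices of $\lambda$. In a Pontryagin space the estimator attains the minimax rate. In every other RKKS it is inconsistent for $\lambda=m^{-\gamma}$ with $\gamma<1/2$, and for smooth kernels with regular inputs it is inconsistent for all $\gamma>0$. The modified problem \eqref{eq:repair} attains the minimax rate for every index, but it requires the decomposition $k=k_+-k_-$ and a radius tuned to $\beta$. We do not know whether the confidence factor $2/\delta$, which occurs only for $\gamma>1$, can be made logarithmic.

\appendix

\section{Proof for the Sample Error}\label{app:sample}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
{\bf Step 1: The bound on $S$.}
Let $\bar K$ be the Gram matrix of $\bar k$ and let $G=\bar K(\bar K+m\lambda I)^{-1}$. Computing the supremum in the definition of $S$ gives $S^2=\bm\xi^\top G\bm\xi/m$. Given the inputs, $\E e^{\bm a^\top\bm\xi}\le e^{\varsigma^2|\bm a|^2/2}$ for all $\bm a\in\R^m$. For such vectors, \cite{HKZ12} shows that with probability at least $1-e^{-u}$,
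\[
\bm\xi^\top G\bm\xi\le\varsigma^2\big(\tr G+2\sqrt{u\tr G^2}+2u\|G\|\big).
\]
Since $0\preceq G\preceq I$, the right side is at most $\varsigma^2(2\tr G+3u)$.

It remains to show that $\tr G\le C\lambda^{-s/2}$. For $s\ge2$ this follows from $\tr G\le\kappa^2/\lambda$. For $s<2$, let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $\bar K/m$. In the norm $\|\cdot\|_m$, the restriction of the unit ball of $\cH$ to the sample contains a $j$-dimensional ball of radius $\sqrt{\nu_j}$. Covering this ball with radius $\sqrt{\nu_j}/2$ takes at least $2^j$ balls. Assumption~\ref{as:cap} thus gives $\nu_j\le Cj^{-2/s}$, and $\tr G\le\sum_j\min\{1,\nu_j/\lambda\}\le C\lambda^{-s/2}$.

{\bf Step 2: Comparison of norms.}
For each integer $j\ge0$ with $2^j\le2/\sqrt\lambda$, choose a net of radius $2^j\sqrt\lambda$ in $C(X)$ for the ball $\{\|f\|_\cH\le2^j\}$, with at most $\exp(C_s\lambda^{-s/2})$ elements. The union $\mathcal F$ of these nets satisfies $\log\#\mathcal F\le C\lambda^{-s/2}$.

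For a random variable $0\le Y\le b$, the mean $\bar Y$ of $m$ independent copies satisfies $\E Y-\bar Y\le\sqrt{2bu'\E Y/m}$ with probability at least $1-e^{-u'}$. This implies $\E Y\le2\bar Y+2bu'/m$. Take $Y=(\pi(h)(x)-f_\rho(x))^2$ and $u'=u+\log\#\mathcal F$. By a union bound, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:net}
\|\pi(h)-f_\rho\|_\rho^2\le2\|\pi(h)-f_\rho\|_m^2+C\,\frac{\lambda^{-s/2}+u}m\qquad\text{for all }h\in\mathcal F .
\end{equation}

Let $f\in\cH$. If $\lambda\|f\|_\cH^2\ge1$, then $\|\pi(f)-f_\rho\|_\rho^2\le4(M^*)^2U(f)$. Otherwise let $j\ge0$ be the least integer with $\|f\|_\cH\le2^j$. Then $2^j\le2/\sqrt\lambda$, and some $h\in\mathcal F$ satisfies
\[
\|\pi(f)-\pi(h)\|_\infty^2\le4^j\lambda\le\lambda+4\lambda\|f\|_\cH^2 .
\]
The claim follows from \eqref{eq:net}, the triangle inequality, and $\|\pi(f)-f_\rho\|_m\le\|f-f_\rho\|_m$.
\end{proof}

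\section{Proof for the Spectral Estimates}\label{app:spec}

We first note that under \eqref{eq:emb} the expansion $k(x,x')=\sum_j\sigma_j\phi_j(x)\phi_j(x')$ holds at every point. Indeed, for fixed $x$ it is the expansion of $k_x$ in $L^2_{\rho_X}$. By the Cauchy--Schwarz inequality and $A_1<\infty$ it converges uniformly in $x'$, so both sides are continuous in $x'$.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Write $t=t_m$ and $A=K/m$, and choose $j$ with $\sigma_j=-t$.

{\bf Case (a).} Let $\phi=\phi_j$. Then $\|\phi\|_\infty\le\kappa^2/t$. So $|\bm\phi|^2/m$ has mean one and variance at most $\kappa^4/(mt^2)$, which tends to zero by \eqref{eq:tm}. By \eqref{eq:eg}, $(A+tI)\bm\phi=-\bm e_\phi$, and $\E|\bm e_\phi|^2\le\kappa^4$. Hence $|(A+tI)\bm\phi|/|\bm\phi|=O_P(m^{-1/2})=o_P(t)$. The symmetric matrix $A$ therefore has an eigenvalue within $o_P(t)$ of $-t$.

{\bf Case (b).} Put $d_l^2=|\sigma_l|/(|\sigma_l|+t)$, and define operators on $\ell^2$ by
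\[
D=\diag(d_l),\qquad B=\diag\big(\sgn(\sigma_l)(|\sigma_l|+t)\big).
\]
Let $Z:\ell^2\to\R^m$ have entries $m^{-1/2}d_l\phi_l(x_i)$. Then $A=ZBZ^*$. The vector $z(x)=(d_l\phi_l(x))_l$ satisfies $|z(x)|^2\le A_\theta t^{-\theta}$ and $\E\,z\otimes z=D^2\preceq I$.

We use Rudelson's inequality \cite[Theorem 3.1]{RV07}. For i.i.d.\ vectors with $|z|^2\le b$ and $\|\E\,z\otimes z\|\le1$, it states that
\[
\E\Big\|\frac1m\sum_{i=1}^mz_i\otimes z_i-\E\,z\otimes z\Big\|\le C\sqrt{\frac{b\log m}m}
\]
whenever the right side is less than one. The bound is dimension free, so it extends to $\ell^2$ by truncation. Since $t^{-\theta}\le m^{\gamma'\theta}$ and $\gamma'\theta<1$, the operator $E=Z^*Z-D^2$ has $\|E\|=o_P(1)$.

Let $\delta_j$ be the $j$-th unit vector of $\ell^2$ and let $\bm v=Z\delta_j$. Then $|\bm v|^2=\frac12+o_P(1)$. Since $BD^2\delta_j=-t\delta_j$, we have $(A+tI)\bm v=ZBE\delta_j$. Moreover
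\[
(A+\ii tI)Z=ZB\,(D^2+\ii tB^{-1}+E).
\]
The diagonal operator $D^2+\ii tB^{-1}$ has entries $(|\sigma_l|\pm\ii t)/(|\sigma_l|+t)$, each of modulus at least $1/\sqrt2$. Also $\|Z\|^2\le1+\|E\|$. Therefore
\[
|(A+\ii tI)^{-1}(A+tI)\bm v|=|Z(D^2+\ii tB^{-1}+E)^{-1}E\delta_j|=o_P(1).
\]
By the spectral theorem, $A$ has an eigenvalue $\mu$ with $|\mu+t|=o_P(1)\,|\mu+\ii t|$. Since $|\mu+\ii t|\le|\mu+t|+\sqrt2\,t$, this gives $|\mu+t|=o_P(t)$.

In both cases $\tau\le2mt$ with probability tending to one. Then $\omega_*\ge\lambda/(2t)$, which tends to infinity by \eqref{eq:tm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invisible}]
By linearity it suffices to treat a fixed eigenfunction $\phi$ with eigenvalue $\sigma\ne0$. Applying $P$ to \eqref{eq:eg} gives $(\sigma I-K/m)P\bm\phi=P\bm e_\phi$. Since $\|KP\|/m\le2\tau/m=o_P(1)$, with probability tending to one we have
\begin{equation}\label{eq:Pphi}
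|P\bm\phi|\le2|\sigma|^{-1}|P\bm e_\phi| .
\end{equation}
In particular $|P\bm h|=O_P(1)$ for each fixed $h\in\cV$. We now use this bound to show that $|P\bm e_\phi|=o_P(1)$.

By Lemma~\ref{lem:dense}, the Hilbert space $\cH$ has an orthonormal basis $b_1,b_2,\dots$ contained in $\cV$. Let $\Pi_n$ be the orthogonal projection onto the complement of $b_1,\dots,b_n$. Expanding $\zeta_\phi$ in this basis gives
\[
|P\bm e_\phi|\le\frac{\|\zeta_\phi\|_\cH}{\sqrt m}\sum_{l\le n}|P\bm b_l|+\kappa\|\Pi_n\zeta_\phi\|_\cH .
\]
For fixed $n$ the first term is $O_P(m^{-1/2})$. For the second term, $\E\|\Pi_n\zeta_\phi\|_\cH^2\le\int\phi(x)^2\|\Pi_nk_x\|_\cH^2\,d\rho_X(x)$. This bound does not depend on $m$, and it tends to zero as $n\to\infty$ by dominated convergence. Hence $|P\bm e_\phi|=o_P(1)$, and \eqref{eq:Pphi} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
We use an exchangeability argument of the kind applied to ridge regression in \cite{MR22}, here with an imaginary ridge. Let $\widetilde K$ be the Gram matrix of $x_1,\dots,x_m,x$, and let $H=(\widetilde K+\ii\Lambda I)^{-1}\widetilde K$. Write the last column of $H$ as $(\bm h,h_0)$ with $\bm h\in\mathbb C^m$. The identity $(\widetilde K+\ii\Lambda I)H=\widetilde K$ gives $(K+\ii\Lambda I)\bm h+h_0\bm k_x=\bm k_x$, that is, $\bm h=(1-h_0)\bm w_x$. It is therefore enough to show that $|\bm h|^2+|h_0|^2=o_P(1)$.

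Let $s_1\ge s_2\ge\cdots$ be the singular values of $\widetilde K$. The $m+1$ points are exchangeable, so
\begin{equation}\label{eq:loo}
\E\big(|\bm h|^2+|h_0|^2\big)=\frac1{m+1}\,\E\sum_i\frac{s_i^2}{s_i^2+\Lambda^2}\le\frac1{m+1}\,\E\sum_i\min\Big\{1,\frac{s_i}\Lambda\Big\}.
\end{equation}
In case (a) we use $\sum_is_i\le(m+1)\kappa^2$, which follows from $k=k_+-k_-$. Then \eqref{eq:loo} is at most $\kappa^2m^{\gamma-1}$, which tends to zero.

In case (b) split the expansion of $k$ according to whether $|\sigma_j|>\lambda$ or not, and write $\widetilde K=K'+K''$ accordingly. By \eqref{eq:emb}, $K'$ has rank $n\le A_\theta\lambda^{-\theta}$, and $K''$ has trace norm at most $(m+1)A_\theta\lambda^{1-\theta}$. Weyl's inequality gives $s_{n+i}\le s_i(K'')$. Hence $\sum_i\min\{1,s_i/\Lambda\}\le3A_\theta\lambda^{-\theta}$, and \eqref{eq:loo} is at most $3A_\theta m^{\gamma\theta-1}$, which tends to zero.
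\end{proof}

\end{document}
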